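\documentclass[a4paper,11pt]{article}
\usepackage[top=2.5cm,bottom=2.5cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcV}{\mathcal{V}}
\newcommand{\mcY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\rd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
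\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\myskip}{\medskip\noindent}

\title{Computational Limits of Rank-One Matrix Sensing:\\ Sharp Thresholds and the Breakdown of Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a $d\times d$ matrix of extensive rank from $n$ noisy, nonlinear measurements along rank-one directions. When $n\asymp d^2$, the Bayes-optimal error is known to be the same as with Gaussian sensing matrices. We ask where efficient recovery begins when the channel has generative exponent $k\geq3$, so that the Gaussian model calls for $d^k$ samples. For centered, rotationally-invariant signals and smooth noisy channels, we find a sharp threshold $n=\alpha_c d^{\gamma}$, with explicit $\gamma<k$ and an explicit constant $\alpha_c$. Above it, a polynomial-time algorithm recovers the signal. Below it, polynomials of degree up to $d^{1/15}$ have asymptotically trivial error. The exponent is $(k+2)/2$ if the third moment of the spectrum vanishes. Otherwise it is $(k+4)/3$, plus $1/6$ if $3$ divides $k$. The proof has three parts: $(i)$ an Edgeworth expansion of the likelihood, $(ii)$ a message-passing scheme that works at vanishing overlap, and $(iii)$ a cavity induction for low-degree polynomials, which gives the exact constant for a prior without independent coordinates.
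\end{abstract}
\tableofcontents

\section{Introduction}
\subsection{Setting of the problem}

Let $S^\star$ be an unknown symmetric $d\times d$ matrix with a rotationally-invariant law. For $\mu=1,\dots,n$ we observe independent pairs $(x_\mu,Y_\mu)$, where
\begin{equation}\label{eq:model}
x_\mu\sim\mcN(0,I_d),\qquad \Phi_\mu\coloneqq\frac{x_\mu x_\mu^\top-I_d}{\sqrt d},\qquad Y_\mu\sim P_\out(\cdot\,|\Tr[\Phi_\mu S^\star]).
\end{equation}
Xu, Maillard, Zdeborov\'a and Krzakala~\cite{XMZK} computed the Bayes-optimal error of this model for $n\asymp d^2$. They proved, for very general channels $P_\out$, that it does not change if the $\Phi_\mu$ are replaced by GOE matrices.

\myskip
With GOE sensing, eq.~\eqref{eq:model} is a single-index model in dimension $d(d+1)/2$. Its computational cost is governed by the \emph{generative exponent} $k$ of the channel~\cite{DPLB}. For $k\geq3$ and a signal uniform on the sphere, order $d^k$ samples suffice in polynomial time, and statistical queries and low-degree tests need this many, up to logarithmic factors. The theorem of~\cite{XMZK} covers such channels, which leads to our question: \emph{do the two statistically equivalent models also become tractable at the same point? If not, where exactly is the threshold of the rank-one model?}

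\subsection{Motivations and related work}

The Gaussian surrogate is the usual guide to algorithms for eq.~\eqref{eq:model}. It underlies the message-passing algorithm of~\cite{MTMKZ}, and \cite{NLS} recently proved universality of such iterations for the linear channel and $n=O(d^2)$. The failure of Gaussian equivalence studied in~\cite{WHLFM} comes from directions in which the central limit theorem fails. In our setting that theorem holds, and the failure comes from its corrections.

\myskip
Functions of a quadratic form are also a standard target for three-layer networks~\cite{NDL,WNL,TDPK}. These works assume a nonzero first Hermite coefficient, that is, $k=1$. We borrow two tools from the literature on index models: the decomposition into spherical harmonics, with $\|x\|$ treated as part of the label~\cite{JKMS,LM}, and Edgeworth expansions, used for a different hierarchical model in~\cite{Bru}. Our algorithm combines the label transformation of~\cite{DPLB}, tensor power iteration~\cite{RM}, and the color-coding evaluation of self-avoiding walks~\cite{AYZ,HS}.

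\myskip
We measure hardness by the low-degree estimation error of~\cite{SW22}. Sharp thresholds for this error, or sharp values of it, are known for several priors with independent coordinates~\cite{SW25,FS,Li}. See also~\cite{KMW} for invariant tensor problems and~\cite{TWZ} for Gaussian additive models. Our prior is uniform on a conjugacy class, and the noise in each sample depends on the signal. We therefore use a different argument, which combines the cavity method with integration by parts on the orthogonal group (cf.~\cite{CGM}).

\subsection{Main contributions}

First, we determine the threshold of eq.~\eqref{eq:model}, including its constant, for every $k\geq3$. It stays in place as the degree grows to a power of $d$. This contrasts with tensor PCA, the usual proxy for Gaussian models with $k\geq3$, where raising the degree lowers the threshold~\cite{WEM}.

\myskip
Second, we show how the threshold depends on the spectrum of the signal. The third moment changes the exponent, the third or fourth moment enters the constant, and higher moments play no role.

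\myskip
Our hardness result is a theorem about polynomials. As usual, it is evidence, and not a proof, of hardness for all efficient algorithms; see~\cite{JV} for limits of this heuristic.

\subsection{Notations}

We set $\eps\coloneqq d^{-1/2}$ and $\tr\coloneqq\Tr/d$. The space $\mcS_d^0$ consists of traceless symmetric matrices, and $e\coloneqq\eps I_d$. Matrices and tensors carry the Frobenius norm, and functions the $L^2$ norm. We write $\He_p$ for the monic Hermite polynomials, $V$ for a standard normal variable, and $\xi_\mu\coloneqq(x_\mu,Y_\mu)$. Constants $C,c>0$ do not depend on $d$ or on the degree $D$.

\section{Main results and applications}
\subsection{Assumptions}

\begin{assumption}[Signal]\label{ass:S}
$S^\star=O\Lambda O^\top$, with $O$ Haar-distributed on $SO(d)$ and $\Lambda$ deterministic and diagonal. For constants $M,m_3,m_4$, and with $m_1=0$ and $m_2=1/2$, we have $\|\Lambda\|_{\rm op}\leq M$ and $|\tr\Lambda^p-m_p|\leq M/d$ for $1\leq p\leq4$.
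\end{assumption}

The value of $m_2$ is a normalization, which makes $\Tr[\Phi S^\star]$ asymptotically standard normal. The condition $m_1=0$ says that the prior mean does not correlate with the signal. We denote by $s\in\mcS_d^0$ the traceless part of $S^\star$, scaled to norm one.

\begin{assumption}[Channel]\label{ass:P}
Let $P_Y\coloneqq\EE P_\out(\cdot|V)$. Then $P_\out(\rd y|z)=L(y|z)P_Y(\rd y)$, where $1/M\leq L\leq M$ and every derivative $\partial_z^pL$ is bounded uniformly in $(y,z)$. With
\[
\zeta_p(y)\coloneqq\EE\,\partial_z^pL(y|V)=\EE[\He_p(V)|Y=y]\in L^2(P_Y),
\]
the generative exponent $k\coloneqq\min\{p\geq1:\zeta_p\neq0\}$ satisfies $3\leq k<\infty$.
\end{assumption}

Every such $k$ occurs among the channels of~\cite{XMZK}. Let $g(z)\propto e^{z^2/2}g_0^{(k)}(z)$, with $g_0\geq0$ a smooth bump and $\sup|g|<1$. Take $Y=\mathrm{sign}(g(z)-a)+\sqrt\Delta Z$, with $a$ uniform on $[-1,1]$ and $Z$ standard normal. Then $L=1+g(z)\tanh(y/\Delta)$, and the exponent is $k$.

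\subsection{The threshold}

Let $b\coloneqq3$ if $m_3\neq0$, and $b\coloneqq2$ if $m_3=0$. For $\ell\geq1$ let $\nu_\ell\coloneqq\max(0,\lceil(k-\ell)/b\rceil)$. For $0\leq a\leq\nu_\ell$ define
\begin{equation}\label{eq:beta}
\zeta_{\ell,a}\coloneqq
\begin{dcases}
\frac{(4m_3/3)^h}{h!}\,\zeta_{\ell+2a+3h},\quad h=\nu_\ell-a,&\text{if }b=3,\\
\frac{(2m_4)^h}{h!}\,\zeta_{\ell+2a+4h},\quad h=\frac{\nu_\ell-a}2,&\text{if }b=2,
\end{dcases}
\qquad
\beta_\ell\coloneqq\frac1{\ell!}\sum_{a=0}^{\nu_\ell}\frac{2^a}{a!}\|\zeta_{\ell,a}\|^2,
\end{equation}
with $\zeta_{\ell,a}=0$ if $h$ is not an integer. The following table defines an exponent $\gamma$, an overlap scale $r$ and a set of degrees $\mcL$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|c|c|c}
&\gamma&r&\mcL\\\hline
k\equiv2\pmod b&2+(k-2)/b&d^{-2/3}&\{2\}\\
k\equiv1\pmod b&2+(k-2)/b&d^{-1/b}&\{1,1+b,1+2b,\dots,k\}\\
b=3,\ k\equiv0\pmod3&3/2+k/3&d^{-1/2}&\{1,3\}
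\end{array}
\]
For $\ell\in\mcL$, one of the $\zeta_{\ell,a}$ is a nonzero multiple of $\zeta_k$, so $\beta_\ell>0$. We set
\begin{equation}\label{eq:alphac}
\mcK(q)\coloneqq\sum_{\ell\in\mcL}\beta_\ell q^\ell,\qquad
\alpha_c\coloneqq\sup_{q>0}\frac{q}{2\mcK'(q)}\in(0,\infty).
\end{equation}
For $\alpha<\alpha_c$, let $q^\star(\alpha)$ be the smallest nonnegative solution of $q=2\alpha\mcK'(q)$.

\begin{theorem}[Efficient recovery]\label{thm:alg}
Under Assumptions~\ref{ass:S} and~\ref{ass:P}, let $n/d^\gamma\to\alpha>0$ and fix $\delta>0$. There is an algorithm, running in time polynomial in $d$, which returns a unit matrix $\hat s$ with the following properties, conditionally on any value of $O$.
\begin{itemize}
\item[$(i)$] If $\alpha>\alpha_c$, then $|\langle\hat s,s\rangle|\geq1-o(1)$ with probability at least $1-\delta-o(1)$.
\item[$(ii)$] If $\alpha<\alpha_c$, then $\langle\hat s,s\rangle^2\geq(q^\star(\alpha)-\delta)\,r$ with probability $1-o(1)$.
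\end{itemize}
The algorithm depends on $\Lambda$ only through $(M,m_3,m_4)$.
\end{theorem}

The exponent of the running time may depend on all the fixed parameters, including $\alpha$.

\subsection{Limit of the low-degree MMSE}

Let $\mcV_D$ be the linear span of the functions $\prod_{\mu\in I}\phi_\mu(\|x_\mu\|,Y_\mu)\,\pi_\mu(x_\mu/\|x_\mu\|)$, where $|I|\leq D$, the $\phi_\mu$ are square-integrable, and the $\pi_\mu$ are even polynomials whose degrees sum to at most $2D$. It contains all polynomials of degree $D$ in the entries of the $\Phi_\mu$ and in bounded transformations of the labels. As in~\cite{XMZK}, we measure the error on $S^\star\otimes S^\star$, since the sign of $S^\star$ may not be identifiable.

\begin{theorem}[Low-degree hardness]\label{thm:low}
Under Assumptions~\ref{ass:S} and~\ref{ass:P}, let $n/d^\gamma\to\alpha\in(0,\alpha_c)$ and $1\leq D\leq d^{1/15}$. Fix $q>q^\star(\alpha)$. For $d$ large enough, all matrix-valued $f$ and tensor-valued $f'$ with entries in $\mcV_D$ satisfy
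\begin{equation}\label{eq:corr}
(\EE\langle f,s\rangle)^2\leq qr\,\EE\|f\|^2,\qquad(\EE\langle f',s\otimes s\rangle)^2\leq16\,q^2r^2\,\EE\|f'\|^2.
\end{equation}
In particular $\inf_{f'}d^{-2}\EE\|S^\star\otimes S^\star-f'\|^2\to1/4$, which is the error of the zero estimator.
\end{theorem}

When $1\in\mcL$, the two theorems also match below the threshold: the optimal squared overlap is asymptotic to $q^\star(\alpha)r$. At $\alpha_c$ it jumps from this vanishing value to one.

\begin{remark}[Random spectra]\label{rem:random}
Suppose that $\Lambda$ is random and satisfies Assumption~\ref{ass:S} with a probability that tends to one as $M\to\infty$, uniformly in $d$. Conditioning on $\Lambda$ extends Theorem~\ref{thm:alg}$(i)$ and the limit $1/4$ to this case. It covers $\mathrm{GOE}(d)/\sqrt2$ and centered, rescaled Wishart matrices.
\end{remark}

\subsection{Applications}

\textbf{Small exponents --}
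For $k=3$, eq.~\eqref{eq:alphac} gives the threshold
\[
n=\frac{d^{5/2}}{4\|\zeta_3\|\sqrt{\|\zeta_3\|^2+\frac89m_3^2\|\zeta_4\|^2}}.
\]
The fourth moment first appears for $k=5$ and $m_3=0$. There $\gamma=7/2$ and $\mcK'(q)=\|\zeta_5\|^2(2+4m_4^2+q^2+q^4/24)$.

\myskip
\textbf{Quadratic networks with a nonlinear output --}
Let $S^\star=(\sqrt{2\kappa}\,d)^{-1}\sum_{j\leq\kappa d}a_jw_jw_j^\top$, with independent $w_j\sim\mcN(0,I_d)$. Then eq.~\eqref{eq:model} describes a network of width $\kappa d$ with quadratic activations, followed by the channel. Suppose that the readout weights $a_j$ are bounded, with first four empirical moments $0,1,\bar a_3,\bar a_4$ up to $O(1/d)$. Remark~\ref{rem:random} applies, with $m_3=\bar a_3/\sqrt{8\kappa}$. For $k=4$ the threshold is
\[
n=\frac{d^3}{4\|\zeta_4\|^2}\quad\text{if }\bar a_3=0,\qquad\qquad
n=\Big(\frac{3\kappa}{2\bar a_3^2}\Big)^{2/3}\frac{d^{8/3}}{\|\zeta_4\|^2}\quad\text{if }\bar a_3\neq0.
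\]
The Gaussian single-index model would suggest $d^4$ in both cases. A skewed readout thus makes the network polynomially easier to learn.

\section{Sketch of proofs of the main results}

\subsection{Corrections to the central limit theorem -- ingredient $(i)$}

With Gaussian sensing, the likelihood has no Hermite component of degree $1\leq\ell<k$. With rank-one sensing, the law of $z=\Tr[\Phi S^\star]$ given $\|x\|$ differs slightly from $\mcN(0,1)$. Its variance is shifted by order $\eps$, its third cumulant is about $8m_3\eps$, and its fourth cumulant is $O(\eps^2)$. A cumulant of order $p$ acts on the channel as $\partial_z^p$. Each factor $\eps$ therefore lowers the generative exponent by at most $b$, and a component of degree $\ell$ appears with size $O(\eps^{\nu_\ell})$. Appendix~\ref{app:edge} computes these components.

\myskip
The scales in the table are chosen so that
\begin{equation}\label{eq:scale}
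d^{\gamma-2-\nu_\ell}\,r^{\ell-2}\quad
\begin{cases}=1&\text{if }\ell\in\mcL,\\ \leq d^{-1/3}&\text{if }\ell\notin\mcL,\\ \leq r^{\ell-k}&\text{if }\ell\geq k,\end{cases}
\end{equation}
as one checks row by row. Thus only the degrees in $\mcL$ matter at a squared overlap of order $r$.

\subsection{Message passing at vanishing overlap -- ingredient $(ii)$}

Given an estimate with squared overlap $qr$, one gradient step on $\alpha d^\gamma$ independent samples produces the squared overlap $2\alpha\mcK'(q)r$. This recursion diverges exactly when $\alpha>\alpha_c$. Using new samples at each step would lose a constant factor, or more. We instead split the data into groups, and apply each group to an estimate built without it. Lemma~\ref{lem:cross} shows that the resulting noise terms are almost orthogonal, although they are dependent. The details are in Appendix~\ref{app:alg}.

\subsection{A cavity method for polynomials -- ingredient $(iii)$}

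We bound $\EE\langle O^{\otimes p}w,f\otimes g\rangle$ simultaneously for all traceless tensors $w$ and all low-degree $f,g$, by induction on the number of samples. Integration by parts on $SO(d)$ attaches one index of $w$ to one sample. This leaves an expression of the same kind with one sample fewer. A direct sum over the samples loses a factor $D$. Lemma~\ref{lem:mono} removes the loss: an index can be contracted efficiently with only one sample at a time. The second polynomial $g$ serves to show that the removed sample has, as far as low-degree functions can tell, the covariance it would have if it were independent of $O$. The induction closes when $2\alpha\mcK'(q)<q$; see Appendix~\ref{app:low}.

\appendix
\section{Classical definitions and technical lemmas}

\subsection{Traceless tensors}

The material of this subsection is classical~\cite{GW}. Let $\bbT^p\coloneqq(\bbR^d)^{\otimes p}$, with $p^2\leq d/4$, and write $Ow\coloneqq O^{\otimes p}w$. Let $\Tr_{ij}$ contract the indices $i$ and $j$, let $E_{ij}\coloneqq\Tr_{ij}^*\Tr_{ij}$, and let $P_{ij}$ exchange the two indices. A tensor is \emph{traceless} if every $\Tr_{ij}$ annihilates it. The generators $A_\iota=e_ie_j^\top-e_je_i^\top$, $\iota=(i<j)$, of $SO(d)$ satisfy
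\begin{equation}\label{eq:gen}
\sum_\iota A_\iota^2=-(d-1)I_d,\qquad\sum_\iota A_\iota\otimes A_\iota=E_{12}-P_{12}.
\end{equation}
Hence the Casimir operator on $\bbT^p$ is $p(d-1)+2\sum_{i<j}(P_{ij}-E_{ij})$. On traceless tensors of order $h$, its spectrum lies within $h(h-1)$ of $h(d-1)$. These windows are disjoint for $h\leq p$. We denote by $\Pi_h$ the spectral projector on the $h$-th window, and call its range \emph{level $h$}. The $\Pi_h$ commute with all equivariant linear maps.

The ranges of the $\Tr_{ij}^*$ span the orthogonal complement of the traceless tensors. By induction, the levels in $\bbT^p$ are $p-2c$ with $c\geq0$, and level $p$ is the space of traceless tensors. The formula for the Casimir operator shows that $\mathsf E\coloneqq\sum_{i<j}E_{ij}$ satisfies
\begin{equation}\label{eq:E}
\|\mathsf E-cd\|_{\rm op}\leq p^2\quad\text{on level }p-2c.
\end{equation}
For $c\geq1$ this gives the first inequality below, and iterating it gives the second:
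\begin{equation}\label{eq:ctr}
\|\Pi_{p-2c}u\|^2\leq\frac1{cd-p^2}\sum_{i<j}\|\Pi_{p-2c}\Tr_{ij}u\|^2,\qquad
\|\Pi_{p-2c}u\|\leq(p\eps)^c\max_{u'}\|u'\|.
\end{equation}
Here $u'$ ranges over the $c$-fold contractions of $u$. If $u$ is a tensor product of traceless tensors, Cauchy--Schwarz bounds each $\|u'\|$ by the product of their norms.

Since $\Tr_{1j}\Tr_{1j'}^*$ equals $d$ for $j=j'$ and is unitary otherwise, we also have
\begin{equation}\label{eq:star}
\Big\|\sum_{j\in J}E_{1j}\Big\|_{\rm op}\leq d+|J|.
\end{equation}
Let $\mcY_\ell\subset\bbT^{2\ell}$ be the space of symmetric traceless tensors. We identify it isometrically with the spherical harmonics of degree $2\ell$ through $U(\theta)\coloneqq c_\ell\langle U,\theta^{\otimes2\ell}\rangle$, where $c_\ell^2=\EE\|x\|^{4\ell}/(2\ell)!$.

\subsection{Wick products}

For symmetric matrices $u_i$, let $W(u_1,\dots,u_p)$ be the projection of $\prod_i(x^\top u_ix/\sqrt2)$ on the Wiener chaos of order $2p$. In the arguments of a multilinear form, $u^\ell$ means that $u$ is repeated $\ell$ times. We put $\chi\coloneqq W(e)=(\|x\|^2-d)/\sqrt{2d}$.

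For fixed $p$, the map $W$ is linear and equivariant in $u_1\otimes\dots\otimes u_p$. By hypercontractivity it is bounded into each $L^t$, $t<\infty$, uniformly in $d$. For matrices of bounded norm, the product formula~\cite{Jan} gives, in each $L^t$,
\begin{equation}\label{eq:wick}
W(u_1,\dots,u_p,u)=W(u_1,\dots,u_p)W(u)-\sum_i\langle u_i,u\rangle W\big((u_j)_{j\neq i}\big)+O\big(\max_i\|u_iu\|\big).
\end{equation}
For traceless $u_i$ and unit $u$, it follows that
\begin{equation}\label{eq:herm}
W(e^a,u_1,\dots,u_\ell)=\He_a(\chi)W(u_1,\dots,u_\ell)+O(\eps),\qquad W(u^\ell)=\He_\ell(W(u))+O(\|u\|_{\rm op}).
\end{equation}
By eq.~\eqref{eq:ctr} and $\|x\|^2/d=1+O(\eps)$, the function $W(u_1,\dots,u_\ell)$ is within $O(\eps)$ of a spherical harmonic of $x/\|x\|$ whose tensor is
\begin{equation}\label{eq:sym}
2^{-\ell/2}\sqrt{(2\ell)!}\;\mathrm{Sym}(u_1\otimes\dots\otimes u_\ell)+O(\eps).
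\end{equation}
If all $u_i$ equal $s$, the main term is $\sqrt{\ell!}\,t_\ell$, where $t_\ell\coloneqq((2\ell-1)!!)^{-1/2}\sum_\pi s^\pi$. The sum runs over the pairings $\pi$ of the $2\ell$ indices, and $s^\pi$ places a copy of $s$ on each pair. Since $\|s\|_{\rm op}=O(\eps)$, we have $\|t_\ell\|=1+O(\eps^2)$.

\subsection{A crossing lemma}

\begin{lemma}\label{lem:cross}
Let $\xi,\xi'$ be independent. Let $Z(\xi)$ and $Z'(\xi')$ be centered random matrices, each having a covariance operator (as a random vector of entries) of norm at most $\sigma^2$. Then all vector-valued functions $\phi(\xi')$ and $\phi'(\xi)$ satisfy
\[
|\EE\langle Z\phi,Z'\phi'\rangle|\leq\sigma^2\sqrt{\Var\phi\,\Var\phi'},\qquad\text{where }\Var\phi\coloneqq\EE\|\phi-\EE\phi\|^2.
\]
The same holds for matrix-valued $\phi,\phi'$.
\end{lemma}
\begin{proof}
The expectation equals $\sum_{i,j,j'}\EE[Z_{ij}\phi'_{j'}]\,\EE[Z'_{ij'}\phi_j]$. Bessel's inequality gives $\sum_{i,j}\EE[Z_{ij}\phi'_{j'}]^2\leq\sigma^2\Var\phi'_{j'}$, and likewise for $Z'$. We conclude by Cauchy--Schwarz. For matrices, we also sum over columns.
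\end{proof}

\section{Edgeworth expansion of the likelihood}\label{app:edge}

\subsection{The expansion rule}

Fix $S=S^\star$, let $z=\Tr[\Phi S]$, and let $\tau=\mathrm it$ with $t\in\bbR$. Define
\[
\psi(\tau)\coloneqq-\tfrac12\Tr\log(I-2\eps\tau S)-\eps\tau\Tr S,\qquad
\varrho\coloneqq\sqrt2\,\eps\tau S(I-2\eps\tau S)^{-1}.
\]
A Gaussian integral gives $\EE\exp(\tau z+\langle w,x\rangle-\|w\|^2/2)=\exp(\psi+w^\top\varrho w/\sqrt2)$ for $w\in\bbR^d$. Therefore
\begin{equation}\label{eq:chaos}
\exp(\tau z)=\exp(\psi)\sum_{a,\ell\geq0}\frac{\langle\varrho,e\rangle^a}{a!\,\ell!}\,W(e^a,\varrho_0^\ell),
\end{equation}
where $\varrho_0$ is the traceless part of $\varrho$. With $\sigma_p\coloneqq\sqrt2\eps(S^p-(\tr S^p)I)$, we have the Taylor series
\begin{align}
\psi-\frac{\tau^2}2&=\Big(\tr S^2-\frac12\Big)\tau^2+\sum_{p\geq3}\frac{2^{p-1}}p\,\eps^{p-2}\tau^p\tr S^p,\label{eq:s1}\\
\langle\varrho,e\rangle&=\sqrt2\sum_{p\geq1}(2\eps)^{p-1}\tau^p\tr S^p,\qquad\qquad
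\frac{\varrho_0}{\tau}=\sum_{p\geq1}(2\eps\tau)^{p-1}\sigma_p.\label{eq:s2}
\end{align}
Here $\|\sigma_p\|=O(1)$, $\|\sigma_p\|_{\rm op}=O(\eps)$ and $\sigma_1=(1+O(\eps^2))s$. Substituting $\tr S^p=m_p+O(\eps^2)$ for $p\leq4$, we view each series as a sum of monomials $\eps^i\tau^p$ with bounded coefficients. Call $bi-p$ the \emph{defect} of such a monomial. The \emph{principal} terms are:
\begin{itemize}
\item in eq.~\eqref{eq:s1}, $\frac43m_3\eps\tau^3$ if $b=3$, and $2m_4\eps^2\tau^4$ if $b=2$;
\item in eq.~\eqref{eq:s2}, $\sqrt2\eps\tau^2$ and $s$, respectively.
\end{itemize}
By inspection, principal terms have nonnegative defect, and all other terms have defect at least $b-1$.

\myskip
To pass from $\exp(\tau z)$ to $L(y|z)$, multiply $L(y|\cdot)$ by a smooth cutoff at $|z|\asymp d$. The error is exponentially small, because $z$ has exponential tails. The Fourier transform $\hat L_y$ of the result satisfies $\int(1+|t|)^p|\hat L_y|\,\rd t\leq C_pd$ for all $p$.

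For imaginary $\tau$ we have $\|(I-2\eps\tau S)^{-1}\|_{\rm op}\leq1$, and both $\psi$ and $\tau^2/2$ have nonpositive real part. Truncate the three series at order $\eps^N$, and do the same for the Taylor series of $\exp(\psi)$ around $\tau^2/2$. The remainders are at most $C_N\eps^N(1+|t|)^{C_N}$ for \emph{all} $t$. After integration against $\hat L_y$ they are smaller than any given power of $\eps$, provided $N$ is large. In the terms that we keep, $\tau^p\exp(\tau^2/2)$ integrates to $\zeta_p(y)$, up to an exponentially small error. Since $\zeta_p=0$ for $1\leq p<k$, we obtain the following rule, uniformly in $y$.

\myskip
\textbf{Rule --} Let $\ell\geq1$. A term $\tau^\ell\cdot\eps^i\tau^p$, in which $\eps^i\tau^p$ has nonnegative defect, contributes only if $i\geq\nu_\ell$. If $\ell\in\mcL\cup\{k\}$, then $\ell+b\nu_\ell-k\leq b-2$. For these $\ell$, only products of principal terms contribute at order $i=\nu_\ell$.

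\subsection{Means of the test statistics}

For $\ell\in\mcL\cup\{k\}$, define a symmetric $\ell$-linear form $F_\ell$ on $\mcS_d^0$ and a function $H_\ell$ by
\[
F_\ell(x,y)[u_1,\dots,u_\ell]\coloneqq\sum_{a=0}^{\nu_\ell}\frac{2^{a/2}}{a!}\zeta_{\ell,a}(y)W(e^a,u_1,\dots,u_\ell),\qquad
H_\ell\coloneqq\sum_{a=0}^{\nu_\ell}\frac{2^{a/2}}{a!}\zeta_{\ell,a}(y)\He_a(\chi).
\]
If $(\chi,y)\sim\mcN(0,1)\otimes P_Y$, then $\EE H_\ell^2=\ell!\beta_\ell$. Let $\eta(u)$ be $\eps$ plus the norm of the projection of $u$ on $\mathrm{span}\{S^p:p\geq0\}$.

\begin{lemma}\label{lem:mean}
For $\ell\in\mcL\cup\{k\}$ and unit $u\in\mcS_d^0$, conditionally on $S$,
\[
\EE F_\ell[u^{\ell-1},\cdot\,]=\eps^{\nu_\ell}\Big(\ell!\,\beta_\ell\langle u,s\rangle^{\ell-1}s+O\big(\eps\,\eta(u)^{\max(\ell-2,0)}\big)\Big).
\]
\end{lemma}
\begin{proof}
Let $u'\in\mcS_d^0$ be a unit matrix, and let $(w_i)$ be the list $(e^a,u^{\ell-1},u')$. Differentiating the generating function above gives
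\[
\EE[\exp(\tau z)W(w_1,\dots,w_{a+\ell})]=\exp(\psi)\sum_{\pi\in\mathfrak S_{a+\ell}}\ \prod_{\text{cycles }(i_1\dots i_c)\text{ of }\pi}2^{c-1}\Tr[\varrho w_{i_1}\cdots\varrho w_{i_c}].
\]
A fixed point at $e$ gives the first series of eq.~\eqref{eq:s2}. A fixed point at $u$ gives $\tau$ times a series with coefficients $O(\eta(u))$, and a fixed point at $u'$ gives $\tau$ times a series with coefficients $O(1)$. For $c\geq2$ we have $|\Tr[S^{p_1}w_{i_1}\cdots S^{p_c}w_{i_c}]|\leq M^{\sum_jp_j}$. A cycle of length $c\geq2$ therefore gives $(\eps\tau)^c$ times a series in $\eps\tau$ with bounded coefficients.

Extract one factor $\tau$ for each traceless argument. Extract also a factor $\eps$ for each traceless argument lying in a cycle of length at least two. What remains has nonnegative defect, so the rule supplies a further factor $\eps^{\nu_\ell}$. Thus the permutations that move a traceless argument contribute to the stated error.

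For the other permutations, the terms of order higher than $\eps^{\nu_\ell}$ also contribute to that error. At order $\eps^{\nu_\ell}$ only principal terms remain. They come from the identity permutation, and give $\eps^{\nu_\ell}2^{a/2}\zeta_{\ell,a}(y)\langle u,s\rangle^{\ell-1}\langle u',s\rangle$. We multiply by $2^{a/2}\zeta_{\ell,a}(y)/a!$, integrate over $P_Y$ and sum over $a$.
\end{proof}

\subsection{Harmonic components}

Let $P_O$ be the law of one sample given $O$, and let $Q\coloneqq\EE_OP_O$. With respect to $\mcN(0,I_d)\otimes P_Y$, the law $Q$ has a density $\bar L(\|x\|,y)\in[1/M,M]$. Under $Q$, the direction $x/\|x\|$ is uniform and independent of $(\|x\|,y)$. Let $\mcR$ be the $L^2$ space of this last pair. Then
\begin{equation}\label{eq:lik}
\frac{\rd P_O}{\rd Q}=1+\sum_{\ell\geq1}Ov_\ell\in[M^{-2},M^2],\qquad v_\ell\in\mcY_\ell\otimes\mcR.
\end{equation}
The indices of $v_\ell$ are denoted $1',2',\dots$ In formulas involving $v_\ell$, the objects $s$ and $t_\ell$ are taken at $O=I$.

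\begin{lemma}\label{lem:harm}
For every fixed $\ell\geq1$ and every tensor $w$,
\[
\|v_\ell\|\leq C_\ell\,\eps^{\nu_\ell},\qquad\|\Tr_{11'}(w\otimes v_\ell)\|\leq C_\ell\,\eps^{\nu_\ell+1}\|w\|.
\]
If $\ell\in\mcL$, then $v_\ell=\eps^{\nu_\ell}(t_\ell\otimes\phi_\ell+O(\eps))$ for some $\phi_\ell\in\mcR$ with $\|\phi_\ell\|^2\to\beta_\ell$.
\end{lemma}
\begin{proof}
The function $\bar Lv_\ell$ is the part of $L(y|z)$ of harmonic degree $2\ell$. We first discard the high chaoses. If $f$ has harmonic degree $2\ell$ and chaos order $2\ell+2j$, its Euclidean Laplacian satisfies $\|\Delta f\|^2=2j(2j+4\ell+d-2)\|f\|^2$. Moreover $\|\Delta^NL(y|z)\|\leq C_N$. Indeed, by the chain rule, $\Delta^NL$ is a fixed polynomial in derivatives of $L$, in the numbers $\Tr(\eps S)^p$ with $p\geq1$, and in the variables $x^\top(\eps S)^px$ with $p\geq2$. All of these have bounded moments. Hence the chaoses with $j\geq N$ contribute $O(\eps^N)$.

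By eq.~\eqref{eq:chaos} and the rule, up to a negligible error, what remains is the degree-$2\ell$ part of a bounded number of terms
\[
O(\eps^{\nu_{\ell+c}})\,W(e^a,\sigma_{p_1},\dots,\sigma_{p_{\ell+c}}),\qquad c\geq0.
\]
For $c\geq1$, eq.~\eqref{eq:ctr} bounds the degree-$2\ell$ part of this Wick product by $C\eps^{\max(c,2)}$; for $c=1$ we use $\|\sigma_p\sigma_{p'}\|=O(\eps)$. Since $\nu_{\ell+c}\geq\nu_\ell-\lceil c/2\rceil$, these terms are $O(\eps^{\nu_\ell+1})$.

To the terms with $c=0$ we apply eqs.~\eqref{eq:herm} and~\eqref{eq:sym}. This gives both inequalities, the second because $\|\sigma_p\|_{\rm op}=O(\eps)$. For $\ell\in\mcL$, the rule identifies the leading term, with $\phi_\ell=H_\ell/(\sqrt{\ell!}\,\bar L)$. Finally, $\bar L$ is $C$-Lipschitz in $\|x\|^2/d$, and its average over $x$ tends to $\EE L(y|V)=1$. So $\bar L\to1$ in probability, and $\|\phi_\ell\|^2\to\beta_\ell$.
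\end{proof}

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

Throughout this section we condition on $S^\star$. The $\zeta_p$ are bounded, so for every tensor $U\in(\mcS_d^0)^{\otimes\ell}$,
\begin{equation}\label{eq:mom}
\|F_\ell[U]\|_{L^4}\leq C\|U\|.
\end{equation}

\begin{lemma}\label{lem:var}
Let $\ell,\ell'\in\mcL$, and let $u\in\mcS_d^0$ be unit matrices with $\|u\|_{\rm op}\to0$ and $\langle u,s\rangle\to0$. Then
\[
\EE\big\langle F_\ell[u^{\ell-1},\cdot\,],F_{\ell'}[u^{\ell'-1},\cdot\,]\big\rangle=\frac{d^2}2\big(\ell!\,(\ell-1)!\,\beta_\ell\,\mathbf 1_{\ell=\ell'}+o(1)\big).
\]
For $\ell=\ell'=2$ this holds uniformly over all unit $u\in\mcS_d^0$.
\end{lemma}
\begin{proof}
Let $u'$ run over an orthonormal basis of $\mcS_d^0$. By eqs.~\eqref{eq:wick} and~\eqref{eq:herm},
\[
F_\ell[u^{\ell-1},u']=H_\ell\,W(u^{\ell-1})W(u')+O(\eps+|\langle u,u'\rangle|+\|uu'\|).
\]
The squared errors sum to $O(d)$, while $\sum_{u'}W(u')^2=(1-1/d)\|x\|^4/2$. It remains to find the limit of $\EE[H_\ell H_{\ell'}W(u^{\ell-1})W(u^{\ell'-1})]$.

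Write $u=c\,s+u_\perp$ with $u_\perp\perp s$. Joint cumulants of $W(s)$, $W(e)$ and $W(u_\perp)$ are combinations of traces of words in $s,e,u_\perp$. A word of length at least three that contains $s$ or $e$ has trace $O(\eps)$. Hence, in any subsequential limit, $z$, $\chi$ and $W(u_\perp)$ are independent, and the first two are standard normal.

Under the first hypothesis $W(u)$ is also standard normal in the limit, and eq.~\eqref{eq:herm} gives the claim. For $\ell=\ell'=2$ the limit is $c^2\EE[H_2^2V^2]+(1-c^2)\EE H_2^2$. This equals $\EE H_2^2$, because $\EE[V^2|Y]=1$ when $k\geq3$.
\end{proof}

Choose $\alpha',\alpha_1>0$ with $\alpha'+3\alpha_1<\alpha$, and with $\alpha'>\alpha_c$ in case $(i)$. For integers $T$ and $G\coloneqq\lceil\alpha'T/\alpha_1\rceil$, form $G+T$ groups of $n_0\coloneqq\lfloor\alpha'd^\gamma/G\rfloor$ samples. This leaves two reserves of $\alpha_1d^\gamma$ samples. For a set $B$ of groups, $B'$ denotes its first $G$ elements.

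\subsection{The case $1\in\mcL$}

Here $T$ is a large constant. Let $q_0=0$ and $q_{t+1}=2\alpha'\mcK'(q_t)$. For $|B|=G+t+1$, let $u_B^{t+1}$ be the unit matrix positively proportional to
\begin{equation}\label{eq:iter}
\sum_{g\in B'}\ \sum_{\mu\in g}\ \sum_{\ell\in\mcL}\frac{q_t^{(\ell-1)/2}}{(\ell-1)!}\,F_\ell(\xi_\mu)\big[(u^t_{B\setminus g})^{\ell-1},\cdot\,\big].
\end{equation}
At $t=0$ only $\ell=1$ appears, so no initialization is needed. Note that $u^t_{B\setminus g}$ is independent of group $g$.

\begin{lemma}[State evolution]\label{lem:se}
For $1\leq t\leq T$ we have $\langle u_B^t,s\rangle/\sqrt r\to\sqrt{q_t}$ and $\|u_B^t\|_{\rm op}\to0$ in probability, and $\eta(u_B^t)=O_P(\sqrt r)$.
\end{lemma}
\begin{proof}
We argue by induction on $t$. Split the contribution of group $g$ to eq.~\eqref{eq:iter} into its mean given $u^t_{B\setminus g}$ and a fluctuation $X_g$. By eq.~\eqref{eq:scale}, the number $\varkappa\coloneqq d^{1-\gamma/2}\sqrt r$ equals $\eps^{\nu_\ell}r^{(\ell-1)/2}$ for each $\ell\in\mcL$. Since $\eps=o(\sqrt r)$, Lemma~\ref{lem:mean} shows that the means add up to
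\begin{equation}\label{eq:signal}
\alpha'd^\gamma\varkappa\,\big(\mcK'(q_t)\,s+o_P(1)\big).
\end{equation}

Write $X_g=\sum_{\mu\in g}Z_\mu\phi_g$, where $\phi_g$ is the bounded vector formed by the tensor powers of $u^t_{B\setminus g}$. The $Z_\mu$ are centered i.i.d.\ linear maps, with bounded covariance by eq.~\eqref{eq:mom}. Given $\phi_g$, we have $\EE\|Z_\mu\phi_g\|^4\leq Cd^4$ and $\|\EE(Z_\mu\phi_g)^2\|_{\rm op}\leq Cd$. As $n_0\geq d^2$, it follows that
\[
\Var(\|X_g\|^2\,|\,\phi_g)\leq Cn_0^2d^2,\qquad\EE\Tr X_g^4\leq Cn_0^2d^3.
\]
Together with Lemma~\ref{lem:var}, this gives $\|X_g\|^2=\frac12n_0d^2(\mcK'(q_t)+o_P(1))$ and $\|X_g\|_{\rm op}=o_P(\sqrt{n_0}\,d)$. Also $\langle X_g,s\rangle=O_P(\sqrt{n_0})$. The projection of $X_g$ on $\mathrm{span}\{S^p\}$, a space of dimension at most $d$, is $O_P(\sqrt{n_0d})$.

It remains to control $\langle X_g,X_{g'}\rangle$ for $g\neq g'$. Write $X_g^{\otimes2}=J_g+K_g$, with
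\[
J_g=\sum_{\mu\in g}(Z_\mu\phi_g)^{\otimes2},\qquad K_g=\sum_{\mu\neq\mu'\in g}(Z_\mu\otimes Z_{\mu'})\phi_g^{\otimes2}.
\]
Since $\langle J_g,J_{g'}\rangle\geq0$,
\[
\langle X_g,X_{g'}\rangle^2\leq\|J_g\|\|X_{g'}\|^2+\|J_{g'}\|\|X_g\|^2+\langle K_g,K_{g'}\rangle.
\]
We have $\EE\|J_g\|^2\leq Cn_0^2d^2$ and $\EE\|X_g\|^4\leq Cn_0^2d^4$. The covariance of $\sum_{\mu\neq\mu'}Z_\mu\otimes Z_{\mu'}$ has norm at most $Cn_0^2$. Lemma~\ref{lem:cross}, applied conditionally on the other groups, therefore gives $|\EE\langle K_g,K_{g'}\rangle|\leq Cn_0^2$. Hence $\EE\langle X_g,X_{g'}\rangle^2\leq Cn_0^2d^3$, and
\[
\Big\|\sum_{g\in B'}X_g\Big\|^2=\tfrac12\alpha'd^{\gamma+2}\big(\mcK'(q_t)+o_P(1)\big).
\]
The ratio of the norm of eq.~\eqref{eq:signal} to that of the total fluctuation is $\sqrt{q_{t+1}r}\,(1+o_P(1))$. The three claims follow.
\end{proof}

If $\alpha<\alpha_c$, then $q_t\uparrow q^\star(\alpha')$, and $q^\star(\alpha')\to q^\star(\alpha)$ as $\alpha'\uparrow\alpha$. This proves $(ii)$ when $1\in\mcL$. Otherwise $q^\star=0$ and $(ii)$ is trivial.

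\myskip
If $\alpha'>\alpha_c$, then $q_1>0$ and $q_{t+1}\geq(\alpha'/\alpha_c)q_t$, so $q_T$ is as large as we wish. Let $\ell\in\{3,4\}$ be the second smallest element of $\mcL$. It satisfies $r^{(\ell-1)/2}=\eps$. We start from $u=u^T_B$. At step $j=1,\dots,\lceil\log_2\log_2d\rceil$, we replace $u$ by the normalized average of $F_\ell[u^{\ell-1},\cdot\,]$ over $\lfloor2^{-j}\alpha_1d^\gamma\rfloor$ new samples from the first reserve.

Let $y_j\coloneqq|\langle u,s\rangle|/\sqrt r$ after step $j$. By Lemma~\ref{lem:mean}, the average at step $j$ has mean $\varkappa(\pm\ell!\beta_\ell y_{j-1}^{\ell-1}s+O(1))$. By eq.~\eqref{eq:mom} and Chebyshev's inequality, with probability at least $1-\delta2^{-j}$ its fluctuation has norm at most $C_12^j\varkappa/\sqrt r$, and its component along $s$ is $o(\varkappa)$. Here $C_1$ depends on $\delta$ and $\alpha_1$ but not on $T$. So, if $y_{j-1}$ exceeds a large constant,
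\[
y_j\geq c\min\big(r^{-1/2},\ 2^{-j}y_{j-1}^2/C_1\big).
\]
Take a large $A\geq4C_1/c$, and choose $T$ so that $q_T>4A^2$. By induction $y_j\geq\min(cr^{-1/2},A\,2^{j+2^j})$. Thus $|\langle u,s\rangle|\geq c$ after the last step, with probability at least $1-\delta-o(1)$.

\subsection{The case $\mcL=\{2\}$}

Here $\gamma=2+\nu_2$ and $\alpha_c=1/(4\beta_2)$. View $F_2$ as a symmetric operator on $\mcS_d^0$. By Lemma~\ref{lem:mean}, $\EE F_2$ has top eigenvalue $\lambda=2\beta_2\eps^{\nu_2}(1+O(\eps))$, with a unit eigenvector $\tilde s=s+O(\eps)$. Its other eigenvalues are $O(\eps\lambda)$.

Fix $\varsigma\in(\sqrt{\alpha_c/\alpha'},1)$ and let $T\coloneqq\lceil\log d/\log(1/\varsigma)\rceil$. Define
\[
\mathsf M_g\coloneqq\frac1{\lambda n_0}\sum_{\mu\in g}F_2(\xi_\mu),\qquad R_B^0\coloneqq\mathrm{Id},\qquad R_B^{t+1}\coloneqq\frac1G\sum_{g\in B'}\mathsf M_gR^t_{B\setminus g}\quad(|B|=G+t+1).
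\]
There are at most $2^{G+T}=d^{O(1)}$ sets $B$. The factor $\lambda$ only rescales the result, so the algorithm need not know it.

Let $\mathfrak a_t$ and $\mathfrak b_t$ be the maxima over $B$ of the $L^2$ norms of $\tilde s^\top R_B^t$ and $R_B^t$. Let $\Xi\coloneqq G^{-1}\sum_{g\in B'}(\mathsf M_g-\EE\mathsf M_g)R^t_{B\setminus g}$. By Lemma~\ref{lem:var}, the diagonal terms of $\EE\|\Xi\|^2$ sum to at most
\[
\frac{d^2(\beta_2+o(1))}{Gn_0\lambda^2}\,\mathfrak b_t^2=\Big(\frac{\alpha_c}{\alpha'}+o(1)\Big)\mathfrak b_t^2.
\]
The covariance of $\mathsf M_g$ has norm at most $CG/d^2$. By Lemma~\ref{lem:cross} the cross terms sum to at most $CG\mathfrak b_t^2/d^2$. The same covariance bound gives $\EE\|\tilde s^\top\Xi\|^2\leq CG\mathfrak b_t^2/d^2$. Hence, for large $d$,
\[
\mathfrak b_{t+1}\leq\mathfrak a_t+\varsigma\,\mathfrak b_t,\qquad\mathfrak a_{t+1}\leq\mathfrak a_t+C\sqrt G\,\mathfrak b_t/d.
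\]
From $\mathfrak a_0=1$ and $\mathfrak b_0\leq d$ we get $\mathfrak b_t\leq\varsigma^td+C\max_{t'}\mathfrak a_{t'}$. It follows that $\max_t\mathfrak a_t\leq C\sqrt G$ and $\mathfrak b_T\leq C\sqrt G$.

The same inequalities hold for the vectors $R^t_B\tilde s$, now with $\mathfrak a_0=\mathfrak b_0=1$. So these vectors are bounded in $L^2$, and the $L^2$ norm of $\tilde s^\top R_B^t\tilde s-1$ grows by at most $C\sqrt G/d$ per step.

Thus the final operator $R$ satisfies $\|R\|=O_P(\sqrt{\log d})$ and $\tilde s^\top R\tilde s\to1$ in probability. Apply $R$ to an independent standard Gaussian element of $\mcS_d^0$, and normalize. The result $u$ satisfies $|\langle u,s\rangle|\geq1/\log d$ with probability $1-o(1)$.

\subsection{End of the proof}

In both cases we have found $u$ with $|\langle u,s\rangle|\geq1/\log d$. Let $\hat s$ be the normalized average of $F_k[u^{k-1},\cdot\,]$ over the second reserve. By Lemma~\ref{lem:mean} and eq.~\eqref{eq:mom}, this average is
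\[
k!\beta_k\langle u,s\rangle^{k-1}s+O(\eps)+O_P(d^{1-\gamma/2}).
\]
Since $\gamma\geq5/2$, we obtain $|\langle\hat s,s\rangle|\to1$. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\subsection{The induction hypothesis}

Since $\mcK'$ is convex and $\alpha<\alpha_c$, we may decrease $q$ so that $\vartheta^2\coloneqq2\alpha\mcK'(q)/q<1$. Set $\omega\coloneqq\sqrt{qr}$. Both $\omega$ and $\eps/\omega$ are $O(d^{-1/6})$, so
\begin{equation}\label{eq:small}
D^2\omega\to0,\qquad D^2\eps/\omega\to0.
\end{equation}
Let $n'\leq n$, let $p=p_1+p_2$, and let $\mcE$ be any Hilbert space. Consider functions $f,g$ of $n'$ samples, with values in $\bbT^{p_1}\otimes\mcE$ and $\bbT^{p_2}\otimes\mcE$ and with coordinates in $\mcV_D$. Let $f\bullet g\in\bbT^p$ be their contraction over $\mcE$, and define
\[
\mcB_{n'}(w;f,g)\coloneqq\EE\langle Ow,f\bullet g\rangle,\qquad w\in\bbT^p.
\]
From now on $\|f\|$ denotes the $L^2$ norm under the joint law of $O$ and the samples.

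\begin{proposition}\label{prop:main}
For $d$ large enough, all $n'\leq n$, all $p\leq8D$ and all traceless $w\in\bbT^p$,
\begin{equation}\label{eq:hyp}
|\mcB_{n'}(w;f,g)|\leq\omega^{p/2}\|w\|\|f\|\|g\|.
\end{equation}
\end{proposition}

For a general tensor put $\|u\|_\omega\coloneqq\sum_h\omega^{h/2}\|\Pi_hu\|$. Suppose that $u$ has order $p\leq8D$, and is the tensor product of two traceless tensors $w,w'$ or a contraction of this product. Then eqs.~\eqref{eq:ctr} and~\eqref{eq:small} give
\begin{equation}\label{eq:crude}
\|u\|_\omega\leq2\,\omega^{p/2}\|w\|\|w'\|.
\end{equation}

\begin{lemma}\label{lem:gen}
If eq.~\eqref{eq:hyp} holds for a given $n'$, then every $u\in\bbT^p$ with $p\leq8D$ satisfies
\[
|\mcB_{n'}(u;f,g)|\leq(1+CD^3/d)\,\|u\|_\omega\|f\|\|g\|.
\]
This remains true if $u$ has extra indices in $\mcR$, contracted with indices of $f$ or $g$.
\end{lemma}
\begin{proof}
It suffices to treat $u$ of a single level $h=p-2c$. The extra indices are then handled by Cauchy--Schwarz. Let $A_c$ be the best constant in front of $\omega^{h/2}\|u\|\|f\|\|g\|$, so that $A_0\leq1$.

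Let $c\geq1$, and suppose first that $f$ and $g$ take values in levels $p_1-2c_1$ and $p_2-2c_2$. We may assume $c_1+c_2\leq c$, since otherwise $\mcB_{n'}=0$. Write $u=\mathsf Eu'$ with $u'$ of level $h$. Then
\[
\mcB_{n'}(u;f,g)=\sum_{i<j}\mcB_{n'}(\Tr_{ij}u';f_{ij},g_{ij}).
\]
Here we contract $f$, or $g$, if it carries both indices $i,j$. If each carries one, we absorb these indices in $\mcE$. By eq.~\eqref{eq:E},
\[
\sum_{i<j}\|\Tr_{ij}u'\|^2\leq\frac{\|u\|^2}{cd-p^2},\qquad\sum_{i<j}\|f_{ij}\|^2\|g_{ij}\|^2\leq(cd+p^2)\|f\|^2\|g\|^2.
\]
Cauchy--Schwarz gives the constant $A_{c-1}(1+CD^2/d)$. For general $f,g$, decompose $f$, $g$ and $u$ orthogonally according to $(c_1,c_2)$. This preserves the level of $u$, and Cauchy--Schwarz gives the same constant. Hence $A_c\leq(1+CD^2/d)^{c}$, with $c\leq4D$.
\end{proof}

Theorem~\ref{thm:low} follows from Proposition~\ref{prop:main} with $g=1$. For the first bound of eq.~\eqref{eq:corr}, take for $w$ the value of $s$ at $O=I$. For the second, apply Lemma~\ref{lem:gen} and eq.~\eqref{eq:crude} to $w\otimes w$. The limit $1/4$ follows because $\eps S^\star=s/\sqrt2+o(1)$.

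\myskip
We prove the proposition by induction on $n'$. It is clear if $p=0$. If $p\geq1$ and $n'=0$, it holds because $\EE Ow=0$. It also holds if $p>4D$. Indeed, after the change of variables $x_\mu\to Ox_\mu$, the tensor $\EE[f\bullet g|O]$ is a polynomial of degree at most $4D$ in $O$, and so it is orthogonal to level $p$.

We therefore assume eq.~\eqref{eq:hyp} for $n'-1$ samples, and take $1\leq p\leq4D$ and $\|w\|=1$. By symmetry we may assume that the first index of $w$ is paired with $f$. All errors below are uniform in $n',w,f,g$.

\subsection{Removing one sample}

For each $\mu$, write $f=\bar f_\mu+f_\mu$ with $\bar f_\mu\coloneqq\int f\,\rd Q(\xi_\mu)$. Let $f_{\mu,\ell}$, for $\ell\leq D$, be the component of $f_\mu$ in $\mcY_\ell\otimes\mcR$ with respect to $\xi_\mu$. Both $\bar f_\mu$ and $f_{\mu,\ell}$ are functions of the other samples, with coordinates in $\mcV_D$. The norm $\|f_\mu\|$ is computed with $\xi_\mu\sim Q$, independent of everything else.

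Given $O$, the Hoeffding decomposition of $f$ has order at most $D$. So $\sum_\mu\EE\Var_{\xi_\mu}f\leq D\|f\|^2$. With the bounds of eq.~\eqref{eq:lik} and the triangle inequality, we get
\begin{equation}\label{eq:ES}
\sum_\mu\|f_\mu\|^2\leq CD\|f\|^2,\qquad\sum_\mu\|\bar f_\mu\|^2\leq\big(\sqrt{n'}+C\sqrt D\big)^2\|f\|^2\leq(1+o(1))\,n\|f\|^2.
\end{equation}

\begin{lemma}\label{lem:prod}
Let $0\leq p\leq4D$, $\ell\leq2D$ and $U\in\bbT^p\otimes\mcY_\ell$. Let $f'(\theta),g'(\theta)$ be even polynomials of degree at most $2D$ on the sphere, whose coefficients are admissible in $\mcB_{n'-1}$. Then
\[
\Big|\EE\int\big\langle(OU)(\theta),f'(\theta)\bullet g'(\theta)\big\rangle\,\rd\theta\Big|\leq2(8D)^\ell\|U\|_\omega\|f'\|\|g'\|.
\]
\end{lemma}
\begin{proof}
Extend $f',g'$ to homogeneous polynomials $\tilde f,\tilde g$ of degree $2D$ in $x\sim\mcN(0,I_d)$. The tensor $U$ is symmetric and traceless in its last $2\ell$ indices. By Gaussian integration by parts, the expression to be bounded equals
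\[
\frac{c_\ell}{\EE\|x\|^{4D+2\ell}}\sum_{i=0}^{2\ell}\binom{2\ell}i\mcB_{n'-1}(U;\nabla^i\tilde f,\nabla^{2\ell-i}\tilde g),
\]
where the dependence on $x$ is absorbed in $\mcE$. We have $\|\nabla^i\tilde f\|^2\leq(2D)^i\,\EE\|x\|^{4D}\,\|f'\|^2$. Moreover $c_\ell\leq(d+2\ell)^\ell$ and $\EE\|x\|^{4D+2\ell}\geq(d+4D)^\ell\,\EE\|x\|^{4D}$. Lemma~\ref{lem:gen} ends the proof.
\end{proof}

Now let $f',g'$ have the same form as $f_\mu$, in particular mean zero under $Q$, and take values in the same space. We claim that
\begin{equation}\label{eq:cov}
\EE\Cov_{\xi_\mu\sim P_O}(f',g')=\EE\int\langle f',g'\rangle\,\rd Q(\xi_\mu)+O(D\omega)\|f'\|\|g'\|.
\end{equation}
To replace $P_O$ by $Q$ in $\int\langle f',g'\rangle$, fix $(\|x\|,y)$ and apply Lemma~\ref{lem:prod} with $p=0$ and $U=v_\ell(\|x\|,y)$, which has norm at most $M^2$. After integration over $(\|x\|,y)$, the error is at most $C\sum_{\ell\geq1}(8D\omega)^\ell\|f'\|\|g'\|$. The product of the two means has expectation $\sum_{\ell,\ell'\geq1}\mcB_{n'-1}(v_\ell\otimes v_{\ell'};f'_\ell,g'_{\ell'})$. By Lemma~\ref{lem:gen} and eq.~\eqref{eq:crude}, it is $O(\omega^2)\|f'\|\|g'\|$. This proves eq.~\eqref{eq:cov}.

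\myskip
The next lemma improves by a factor of order $D$ on what eqs.~\eqref{eq:star} and~\eqref{eq:ES} give directly.

\begin{lemma}\label{lem:mono}
We have $\displaystyle X\coloneqq\sum_\mu\sum_{\ell\geq1}2\ell\,\|\Tr_{11'}f_{\mu,\ell}\|^2\leq(1+o(1))\,d\,\|f\|^2$.
\end{lemma}
\begin{proof}
On $\bigoplus_{1\leq\ell\leq D}\mcY_\ell\otimes\mcR$, let $\mathsf a_i$ map $U\in\mcY_\ell\otimes\mcR$ to $\sqrt{2\ell}$ times its contraction with the $i$-th basis vector. Then $\sum_i\mathsf a_i^*\mathsf a_i\leq2D$. Let $\mathsf Df_\mu\coloneqq\sum_i\mathsf a_i(f_\mu)_i$, where $i$ is the first index of $f$. Put $\phi_\mu\coloneqq\mathsf Df_\mu$ and $h_\mu\coloneqq\mathsf D^*\phi_\mu$. Then
\[
X=\sum_\mu\|\phi_\mu\|^2=\sum_\mu\EE\int\langle f_\mu,h_\mu\rangle\,\rd Q,\qquad\|h_\mu\|^2\leq(d+2D)\|\phi_\mu\|^2,
\]
the last bound by eq.~\eqref{eq:star}. Let $\tilde h_\mu\coloneqq h_\mu-\int h_\mu\,\rd P_O(\xi_\mu)$. By eqs.~\eqref{eq:cov} and~\eqref{eq:ES},
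\begin{equation}\label{eq:X}
X\leq\EE\Big\langle f,\sum_\mu\tilde h_\mu\Big\rangle+CD^{3/2}\omega\,\|f\|\sqrt{dX},\qquad\sum_\mu\EE\|\tilde h_\mu\|^2\leq(1+o(1))\,dX.
\end{equation}

Given $O$, we can write $\tilde h_\mu=Z(\xi_\mu)\phi_\mu$. The entries of $Z$ are the centered functions $\mathsf a_i^*\varphi_j$, where $(\varphi_j)$ is an orthonormal basis of the finite-dimensional subspace needed to express the $\phi_\mu$. Since $\sum_i\mathsf a_i^*\mathsf a_i\leq2D$, the covariance of $Z$ has norm at most $2DM^2$. We apply Lemma~\ref{lem:cross} to each pair of samples, conditionally on $O$ and on the other samples. This gives
\[
\sum_{\mu\neq\mu'}\EE\langle\tilde h_\mu,\tilde h_{\mu'}\rangle\leq CD\sum_\mu\sum_{\mu'\neq\mu}\EE\Var_{\xi_{\mu'}}\phi_\mu\leq CD^2X.
\]
Hence $\EE\|\sum_\mu\tilde h_\mu\|^2\leq(1+o(1))dX$, and eq.~\eqref{eq:X} yields $X\leq(1+o(1))\|f\|\sqrt{dX}$.
\end{proof}

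\subsection{The leading constant}

\begin{lemma}\label{lem:root}
Let $u_\ell\coloneqq\Tr_{11'}(w\otimes v_\ell)$. Then
\[
\sqrt n\sum_{\ell\geq1}\ell\,\omega^\ell\|v_\ell\|\leq Cd\,\omega^2,\qquad\qquad n\sum_{\ell=1}^D2\ell\,\|u_\ell\|_\omega^2\leq(\vartheta^2+o(1))\,d\,\omega^p.
\]
\end{lemma}
\begin{proof}
The first bound follows from eq.~\eqref{eq:scale}, using Lemma~\ref{lem:harm} for $\ell\leq k$ and $\|v_\ell\|\leq M^2$ for $\ell>k$. In the second, eqs.~\eqref{eq:crude} and~\eqref{eq:scale} bound the terms with $\ell\geq k+3$ by $Cdr^4\cdot d\omega^p=o(d\omega^p)$ in total.

Let $\ell\leq k+2$. The tensor $u_\ell$ has order $p'=p+2\ell-2$, and its level $p'-2c$ has weight $\omega^{p/2+\ell-1-c}$. We measure the contributions to $\|u_\ell\|_\omega$ in units of
\[
\mathfrak u_\ell\coloneqq\omega^{p/2+\ell-2}\,\eps^{\nu_\ell+1}.
\]
By Lemma~\ref{lem:harm}, the level with $c=0$ contributes $O(\omega)$. By eq.~\eqref{eq:ctr}, the levels with $c\geq2$ contribute $O(D^2\eps/\omega)$. Both are $o(1)$. For $c=1$, since $w$ and $v_\ell$ are traceless and $v_\ell$ is symmetric, eq.~\eqref{eq:ctr} gives
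\begin{equation}\label{eq:c1}
\|\Pi_{p'-2}u_\ell\|^2\leq\frac{(1+o(1))(2\ell-1)}d\sum_{j=2}^p\|\Tr_{11'}\Tr_{j2'}(w\otimes v_\ell)\|^2.
\end{equation}
In particular $\|u_\ell\|_\omega\leq C\sqrt D\,\mathfrak u_\ell$. By eq.~\eqref{eq:scale}, the terms with $\ell\notin\mcL$ therefore contribute $O(Dd^{-1/3})\,d\omega^p$.

Let $\ell\in\mcL$, and let $\mathsf R_jw$ be the contraction of the indices $(1,j)$ of $w$ with $s$. Then $\mathsf R_j\mathsf R_j^*=\mathrm{Id}$, and $\|\mathsf R_j\mathsf R_{j'}^*\|_{\rm op}\leq\|s\|_{\rm op}^2$ for $j\neq j'$. Hence $\sum_j\|\mathsf R_jw\|^2\leq1+Cp/d$. Separating the pairings that contain $\{1',2'\}$ from the others, we find
\[
\Tr_{11'}\Tr_{j2'}(w\otimes t_\ell)=(2\ell-1)^{-1/2}\,\mathsf R_jw\otimes t_{\ell-1}+O(\eps^2).
\]
By Lemma~\ref{lem:harm}, the right-hand side of eq.~\eqref{eq:c1} is thus at most $(\beta_\ell+o(1))\eps^{2\nu_\ell+2}$. So $\|u_\ell\|_\omega^2\leq(\beta_\ell+o(1))\mathfrak u_\ell^2$. Finally, eq.~\eqref{eq:scale} gives $n\mathfrak u_\ell^2=(\alpha+o(1))q^{\ell-2}d\,\omega^p$, and $\sum_{\ell\in\mcL}2\alpha\ell\beta_\ell q^{\ell-2}=\vartheta^2$.
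\end{proof}

\subsection{The inductive step}

For any tensor-valued function $F$ of the data, the integral
\[
\EE_O\int\langle Ow,F\rangle\prod_\mu\frac{\rd P_O}{\rd Q}(\xi_\mu)\,\rd Q^{\otimes n'}
\]
is unchanged by the substitution $O\to\exp(tA_\iota)O$. Take $F=-A_\iota^{(1)}(f\bullet g)$, where $A_\iota^{(1)}$ acts on the first index. Only the $v_\ell$ with $\ell\leq2D$ contribute. Differentiate at $t=0$ and sum over $\iota$. By eqs.~\eqref{eq:gen} and~\eqref{eq:lik}, and since $w$ is traceless,
\begin{equation}\label{eq:SD}
\mcB_{n'}(\mathcal Jw;f,g)=\sum_\mu\sum_{\ell\geq1}\EE\big\langle O\Theta(w\otimes v_\ell),(f\bullet g)_{\mu,\ell}\big\rangle,
\end{equation}
where
\[
\mathcal J\coloneqq d-1+\sum_{j=2}^pP_{1j},\qquad\Theta\coloneqq\sum_{j'}(E_{1j'}-P_{1j'}).
\]
The operator $\mathcal J$ preserves traceless tensors, and $\mathcal J\geq d-p$.

Expand $f\bullet g$ using $f=\bar f_\mu+f_\mu$ and $g=\bar g_\mu+g_\mu$. The term $\bar f_\mu\bullet\bar g_\mu$ does not contribute. We bound the others in units of $\mathfrak m\coloneqq d\,\omega^{p/2}\|f\|\|g\|$.

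\myskip
\textbf{The term $f_\mu\bullet g_\mu$ --}
The operator $\Theta$ is equivariant, preserves $\bbT^p\otimes\mcY_\ell$, and has norm at most $2d$. Apply Lemma~\ref{lem:prod} at fixed $(\|x\|,y)$, together with eq.~\eqref{eq:crude}. By eq.~\eqref{eq:ES}, the total is at most
\[
Cd\,\omega^{p/2}\sum_{\ell\geq1}(8D\omega)^\ell\sum_\mu\|f_\mu\|\|g_\mu\|\leq CD^2\omega\,\mathfrak m.
\]

\myskip
\textbf{The operators $P_{1j'}$ in the two mixed terms --}
They preserve $\|\cdot\|_\omega$. By Lemma~\ref{lem:gen}, eqs.~\eqref{eq:crude} and~\eqref{eq:ES}, and Lemma~\ref{lem:root}, their contribution is at most
\[
C\sqrt{nD}\,\|f\|\|g\|\sum_{\ell\geq1}\ell\,\omega^{p/2+\ell}\|v_\ell\|\leq C\sqrt D\,\omega^2\,\mathfrak m.
\]

\myskip
\textbf{The operators $E_{1j'}$ in the term $\bar f_\mu\bullet g_\mu$ --}
They give $\sum_{\mu,\ell}2\ell\,\mcB_{n'-1}(u_\ell;\bar f_\mu,g_{\mu,\ell})$, where the index $1$ of $\bar f_\mu$ and the index $1'$ of $g_{\mu,\ell}$ are absorbed in $\mcE$. The previous estimate applies with one factor $\omega$ fewer, and gives $C\sqrt D\,\omega\,\mathfrak m$.

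\myskip
\textbf{The operators $E_{1j'}$ in the term $f_\mu\bullet\bar g_\mu$ --}
This is the main term. It equals $\sum_{\mu,\ell}2\ell\,\mcB_{n'-1}(u_\ell;\Tr_{11'}f_{\mu,\ell},\bar g_\mu)$. By Lemma~\ref{lem:gen} and Cauchy--Schwarz, its absolute value is at most
\[
(1+o(1))\Big(\sum_\ell2\ell\|u_\ell\|_\omega^2\Big)^{1/2}\Big(\sum_\mu\|\bar g_\mu\|^2\Big)^{1/2}\sqrt X\leq(\vartheta+o(1))\,\mathfrak m,
\]
where we used Lemma~\ref{lem:root}, eq.~\eqref{eq:ES} and Lemma~\ref{lem:mono}.

\myskip
By eq.~\eqref{eq:small}, the first three contributions to eq.~\eqref{eq:SD} are $o(\mathfrak m)$. Applying the resulting bound to $\mathcal J^{-1}w$, we conclude that
\[
|\mcB_{n'}(w;f,g)|\leq(\vartheta+o(1))\,\omega^{p/2}\|w\|\|f\|\|g\|.
\]
Since $\vartheta<1$ and the error is uniform in $n'$, eq.~\eqref{eq:hyp} holds for $n'$ samples once $d$ is large. This proves Proposition~\ref{prop:main} and Theorem~\ref{thm:low}. \qed

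\end{document}
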